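# A Short Analysis of Smooth Boosting with the Gini Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** GiniBoost is a smooth boosting algorithm due to Hatano, whose complexity is governed by the pseudo gain $\Delta$ of its weak hypotheses. Its analysis in the filtering framework rests on a multiplicative tail bound for the empirical pseudo gain, which is a sum of ratios of random variables. In this paper, we give a short and complete proof of the main theorem on GiniBoost which needs no such bound. One deterministic inequality about $2\times2$ tables, used in both directions, shows that sampling stops early and that the estimated update makes progress. The only probabilistic tool is the Chernoff bound for coin tosses. The algorithm and its constants are unchanged, and the bound on the number of examples improves by a logarithmic factor.

## 1 Introduction

When data are too large to store, a booster can draw fresh examples at each iteration and filter them by rejection sampling. This is efficient if its distributions are smooth, that is, if no instance receives much more than its original weight. MadaBoost [5], AdaFlat [7] and FilterBoost [1] work in this way. Their guarantees are stated in terms of the edge $\gamma$ of the weak hypotheses.

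Hatano's GiniBoost [8] chooses weak hypotheses by their *pseudo gain* $\Delta$, which is at least $\gamma^2$ and can be much larger. It reaches training error $\varepsilon$ in $O(1/(\varepsilon\Delta))$ iterations [8, Theorem 2]. The main theorem [8, Theorem 4] gives the same bound for the true error in the filtering framework, with $\tilde O(1/(\varepsilon^2\Delta^2))$ examples drawn and only $\tilde O(1/\Delta)$ stored.

The difficulty is to work with only $\tilde O(1/\Delta)$ accepted examples per iteration. Additive confidence intervals for the Gini index, such as those of De Rosa [4], would call for about $1/\Delta^2$. Hatano therefore establishes a two-sided multiplicative tail bound for the empirical pseudo gain, and deduces that the selected hypothesis has nearly maximal gain. Both proofs are deferred to a technical report. Moreover, a good hypothesis is not yet a good update, because its coefficients are estimated from the sample that selected it. The proof printed in [8] leaves this step implicit. In the closest recent work we know, Xu, Cai and Tan [11, Lemma 2.5] prove concentration for the square root of the impurity decrease in CART, and control the leaf averages by a second concentration inequality.

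In this paper, we analyze the update directly. Each weak hypothesis defines a $2\times2$ table of predictions against labels, and its pseudo gain is the score of the least squares fit to this table. We show that a fit to one table keeps half of its score on any nearby table (Lemma 3). Passing from the true table to the empirical one shows that sampling stops in time. Passing back shows that the update decreases the loss, with its estimated coefficients.

Several ingredients are classical. The least squares view of the Gini index goes back to Breiman et al. [2], and weighted least squares updates appear in Gentle AdaBoost [6]. Tail bounds for the square root of a frequency are due to Okamoto [10]. The loss function and its quadratic upper bound come from [8], which builds on [5, 7]. We obtain that bound by comparison with the exponential function, as Collins, Schapire and Singer [3] do for the logistic loss. Our contribution is Lemma 3 and its use in both directions.

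## 2 Preliminaries

### 2.1 Learning Model

Let $f:\mathcal X\to\{-1,+1\}$ be the target function and $D$ a distribution over $\mathcal X$. Each call of the oracle $\mathrm{EX}(f,D)$ returns $(x,f(x))$ for an independent $x\sim D$. We write $\mathrm{err}_D(h)=\Pr_D\{h\ne f\}$. A sample is identified with its empirical distribution. A distribution $D'$ is *$\lambda$-smooth* with respect to $D$ if $D'(x)\le\lambda D(x)$ for all $x$.

We use the Chernoff bound in the following form (see [9, Theorem 2.1]). Let $\hat q$ be the frequency, in $n$ independent trials, of an event of probability $q$. Then $\Pr\{\hat q\ge r\}$ for $r>q$, and $\Pr\{\hat q\le r\}$ for $0\le r<q$, are at most
$$\exp\left(-\frac{n(r-q)^2}{2\max\{q,r\}}\right).\tag{1}$$
Since $(r-q)^2\ge(\sqrt r-\sqrt q)^2\max\{q,r\}$, taking $\sqrt r=\sqrt q\pm\eta$ gives, for $\eta>0$,
$$\Pr\left\{\left|\sqrt{\hat q}-\sqrt q\right|>\eta\right\}\le 2e^{-n\eta^2/2}.\tag{2}$$
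(The lower deviation is impossible if $\sqrt q\le\eta$.)

### 2.2 Boosting Approach

The booster maintains a function $H:\mathcal X\to\mathbb R$ and predicts with $\mathrm{sign}(H)$. Let $\ell(u)=\min\{1,e^u\}$ and $L(u)=\int_{-\infty}^u\ell(s)\,ds$. The loss, the total weight and the distribution associated with $H$ are
$$\Phi(H)=E_D[L(-fH)],\qquad \mu_H=E_D[\ell(-fH)],\qquad D_H(x)=\frac{D(x)\,\ell(-f(x)H(x))}{\mu_H}.$$
Every misclassified instance has $\ell(-fH)=1$. Thus
$$\Phi(0)=1,\qquad \Phi(H)\ge0,\qquad \mu_H\ge\mathrm{err}_D(\mathrm{sign}(H)).\tag{3}$$
When $H$ is the function $H_t$ held at the start of iteration $t$, we write $\mu_t$ and $D_t$.

### 2.3 Our Assumption and Technical Goal

As in [8], a finite set $\mathcal W$ of $\{-1,+1\}$-valued hypotheses is given. For some unknown $\gamma>0$, every distribution $P$ admits an $h\in\mathcal W$ with $\mathrm{err}_P(h)\le1/2-\gamma/2$, or equivalently $E_P[fh]\ge\gamma$. We use this only for the distributions $D_t$.

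Our goal is to bound the error, the number of iterations, the number of oracle calls and the space complexity. Space is measured by the number of examples held at one time.

## 3 Boosting by Subsampling

In this section, we bound the progress made by an arbitrary update. The result for a fixed sample follows at once.

### 3.1 Derivation

For a distribution $P$, a hypothesis $h$ and $b=\pm1$, let $\gamma_P[b]=E_P[fh\mid h=b]$, taken to be $0$ if $\Pr_P\{h=b\}=0$. Define
$$g_{P,h}(x)=\gamma_P[h(x)]\,h(x)\in[-1,1].$$
This is the conditional expectation of $f$ given $h$. The *pseudo gain* of $h$ is
$$\Delta_P(h)=\sum_{b=\pm1}\Pr_P\{h=b\}\,\gamma_P[b]^2=E_P[g_{P,h}^2].$$
The *score* of a real-valued function $g$ is
$$G_P(g)=E_P[2fg-g^2]=1-E_P[(f-g)^2].$$

**Lemma 1** If $g(x)$ depends only on $h(x)$, then $G_P(g)\le\Delta_P(h)$, with equality for $g=g_{P,h}$.

*Proof.* Conditioning on $h$ gives $E_P[fg]=E_P[g_{P,h}\,g]$. Hence $G_P(g)=\Delta_P(h)-E_P[(g-g_{P,h})^2]$. $\square$

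Let $\Delta_t^*=\max_{h\in\mathcal W}\Delta_{D_t}(h)$. If $E_P[fh]\ge\gamma$, then $\Delta_P(h)\ge G_P(\gamma h)\ge\gamma^2$. Therefore
$$\gamma^2\le\Delta_t^*\le1.\tag{4}$$

**Lemma 2** For any $H$ and any $g:\mathcal X\to[-1,1]$,
$$\Phi(H)-\Phi(H+g/2)\ge\frac{\mu_H}{4}\,G_{D_H}(g).$$

*Proof.* The function $\ln\ell(u)=\min\{0,u\}$ is $1$-Lipschitz. So $\ell(a+s)$ is at most $\ell(a)e^s$ for $s\ge0$, and at least $\ell(a)e^s$ for $s\le0$. Integrating from $0$ to $u\in[-1,1]$, we get
$$L(a+u)-L(a)\le\ell(a)(e^u-1)\le\ell(a)(u+u^2).$$
Put $a=-fH$ and $u=-fg/2$, so that $u+u^2=-(2fg-g^2)/4$, and take expectations under $D$. $\square$

### 3.2 The Algorithm

In this subsection, $D$ is the empirical distribution of a given sample. GiniBoost starts with $H_1=0$. While $\mathrm{err}_D(\mathrm{sign}(H_t))>\varepsilon$, it picks $h_t\in\mathcal W$ with $\Delta_{D_t}(h_t)=\Delta_t^*$ and sets $H_{t+1}=H_t+g_{D_t,h_t}/2$. This is the update with coefficients $\alpha_t[\pm1]=\gamma_t[\pm1]/2$ in [8].

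**Proposition 1** In every iteration, $D_t$ is $1/\varepsilon$-smooth with respect to $D$.

*Proof.* We have $\ell\le1$, and $\mu_t>\varepsilon$ by (3). $\square$

**Theorem 2** GiniBoost reaches training error at most $\varepsilon$ after $T\le4/(\varepsilon\Delta)$ iterations, where $\Delta=\min_{t\le T}\Delta_t^*\ge\gamma^2$ (and $\Delta=1$ if $T=0$).

*Proof.* By Lemmas 1 and 2, iteration $t$ decreases $\Phi$ by at least $\varepsilon\Delta_t^*/4\ge\varepsilon\gamma^2/4$. By (3), the total decrease is at most $1$. $\square$

## 4 Boosting by Filtering

Now $D$ is accessible only through $\mathrm{EX}(f,D)$, and $0<\varepsilon,\delta<1$. Figure 1 restates the algorithm of [8, Figure 3]. We have substituted its constants $c_1=600$ and $b_1=8$, and the accuracy $1/2$ with which it calls HSelect. The last assignment in HSelect is printed there with $\delta$ on the left, and we read it as the intended update of $\delta'$.

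> **GiniBoost$_{\rm filt}(\varepsilon,\delta,\mathcal W)$.** Set $H_1=0$. For $t=1,2,\dots$:
>
> 1. Let $\delta_t=\delta/(4t(t+1))$. Compute the error rate $\hat e_t$ of $\mathrm{sign}(H_t)$ on $n_t=\lceil18\ln(1/\delta_t)/\varepsilon\rceil$ fresh examples. If $\hat e_t<2\varepsilon/3$, output $h_{final}=\mathrm{sign}(H_t)$ and stop.
> 2. Let $(h_t,S_t)=\mathrm{HSelect}(\delta_t)$, and set $H_{t+1}=H_t+g_{S_t,h_t}/2$.
>
> **FiltEX.** Draw $(x,f(x))$ from $\mathrm{EX}(f,D)$ and accept it with probability $\ell(-f(x)H_t(x))$. Repeat this trial until an example is accepted, and return that example.
>
> **HSelect$(\delta)$.** Start with an empty sample $S$. For stages $i=1,2,\dots$:
>
> 1. Using FiltEX, extend $S$ to size $m_i(\delta)=\left\lceil2400\cdot2^i\ln\frac{8i(i+1)|\mathcal W|}{\delta}\right\rceil$.
> 2. If some $h\in\mathcal W$ has $\Delta_S(h)\ge2^{-i}$, return any such $h$ together with $S$.

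**Fig. 1.** Hatano's algorithm in the filtering framework.

**Proposition 3** Given $H_t$, each trial of FiltEX accepts with probability $\mu_t$, and the accepted examples are independent draws from $D_t$.

*Proof.* The trials are independent, and each one draws and accepts $x$ with probability $\mu_tD_t(x)$. $\square$

Next we prove the key inequality. A hypothesis $h$ divides $\mathcal X$ into four *cells* $\{h=b,\ f=y\}$, where $b,y=\pm1$. We say that distributions $P$ and $Q$ are *$\eta$-close on $h$* if $|\sqrt{P(z)}-\sqrt{Q(z)}|\le\eta$ for each cell $z$. This relation is symmetric in $P$ and $Q$.

**Lemma 3** If $P$ and $Q$ are $\eta$-close on $h$ and $\eta\le\sqrt{\Delta_P(h)}/30$, then
$$G_Q(g_{P,h})\ge\Delta_P(h)/2.$$

*Proof.* Write $g=g_{P,h}$ and $v=\Delta_P(h)=G_P(g)$, and let $g_z$ be the value of $g$ on the cell $z$. On this cell, $2fg-g^2$ is a constant of absolute value at most $3|g_z|$. Also, factoring a difference of squares gives $|P(z)-Q(z)|\le\eta(2\sqrt{P(z)}+\eta)$. Since $|g_z|\le1$, and $\sum_z\sqrt{P(z)}\,|g_z|\le2\sqrt v$ by the Cauchy–Schwarz inequality,
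$$v-G_Q(g)\le3\sum_z|g_z|\left(2\eta\sqrt{P(z)}+\eta^2\right)\le12\eta\sqrt v+12\eta^2\le\left(\frac{12}{30}+\frac{12}{900}\right)v\le\frac v2.\qquad\square$$

We analyze HSelect by applying Lemma 3 once in each direction.

**Lemma 4** Fix $H_t$, and let $k\ge1$ be the integer with $\Delta_t^*/4<2^{-k}\le\Delta_t^*/2$. With probability at least $1-\delta$, HSelect$(\delta)$ stops by stage $k$, and its output $(h,S)$ satisfies $G_{D_t}(g_{S,h})\ge\Delta_t^*/8$.

*Proof.* Imagine the outputs of FiltEX drawn in advance, and let $S^{(i)}$ consist of the first $m_i(\delta)$ of them. Put $\eta_i=2^{-i/2}/30$. By (2), the probability that $S^{(i)}$ and $D_t$ fail to be $\eta_i$-close on $h$, for some $i$ and some $h\in\mathcal W$, is at most
$$\sum_{i\ge1}4|\mathcal W|\cdot2\exp\left(-\frac{m_i(\delta)\,2^{-i}}{1800}\right)\le\sum_{i\ge1}\frac{\delta}{i(i+1)}=\delta.$$
Suppose that no such failure occurs. Then at stage $i$, Lemma 3 applies to $S^{(i)}$ and $D_t$ in either order, provided that $\Delta_P(h)\ge2^{-i}$.

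*From the distribution to the sample.* Let $h^*$ attain $\Delta_t^*$, and take $P=D_t$ and $Q=S^{(k)}$. Lemmas 1 and 3 give
$$\Delta_{S^{(k)}}(h^*)\ge G_{S^{(k)}}(g_{D_t,h^*})\ge\Delta_t^*/2\ge2^{-k}.$$
So HSelect stops at some stage $i\le k$.

*From the sample to the distribution.* The output satisfies $S=S^{(i)}$ and $\Delta_S(h)\ge2^{-i}$. Take $P=S$ and $Q=D_t$. Lemma 3 gives
$$G_{D_t}(g_{S,h})\ge2^{-i}/2\ge2^{-k}/2>\Delta_t^*/8.\qquad\square$$

We can now prove the main theorem.

**Theorem 4** Let $T$ be the number of updates made by GiniBoost$_{\rm filt}$. Let $\Delta=\inf_{t\le T}\Delta_t^*\ge\gamma^2$ (with $\Delta=1$ if $T=0$), and let $\Lambda=\ln\frac{2|\mathcal W|}{\delta\varepsilon\Delta}$. With probability at least $1-\delta$, all of the following hold:

(i) the algorithm stops and $\mathrm{err}_D(h_{final})\le\varepsilon$;

(ii) $T\le96/(\varepsilon\Delta)$;

(iii) it calls $\mathrm{EX}(f,D)$ at most $O(\Lambda/(\varepsilon^2\Delta^2))$ times;

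(iv) its space complexity is $O(\Lambda/\Delta)$.

*Proof.* Condition on the run up to the start of iteration $t$. This fixes $e_t=\mathrm{err}_D(\mathrm{sign}(H_t))$, $\mu_t$, and $M_t=m_k(\delta_t)$, where $k$ is as in Lemma 4. Imagine the trials of FiltEX for this iteration drawn in advance. Each of the following events has probability at most $\delta_t$.

(a) *The test stops the algorithm although $e_t>\varepsilon$, or lets it continue although $e_t\le\varepsilon/3$.* If $e_t>\varepsilon$, then (1) with $r=2e_t/3$ bounds the probability by $e^{-n_t\varepsilon/18}$. If $e_t\le\varepsilon/3$, then (1) with $r=2\varepsilon/3$ bounds it by $e^{-n_t\varepsilon/12}$.

(b) *The conclusion of Lemma 4 fails for HSelect$(\delta_t)$.*

(c) *Fewer than $M_t$ of the first $\lceil2M_t/\mu_t\rceil$ trials of FiltEX accept.* Here (1) with $r=\mu_t/2$ bounds the probability by $e^{-M_t/4}$, and $M_t\ge4\ln(1/\delta_t)$.

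Since $\sum_t3\delta_t<\delta$, with probability at least $1-\delta$ none of these events ever occurs. We assume this from now on.

Whenever an update is made, $\mu_t\ge e_t>\varepsilon/3$. By Lemmas 2 and 4,
$$\Phi(H_t)-\Phi(H_{t+1})\ge\frac{\mu_t}{4}\cdot\frac{\Delta_t^*}{8}\ge\frac{\varepsilon\Delta}{96}.$$
The total decrease is at most $1$, which proves (ii). So the algorithm stops, and (i) holds because (a) does not occur.

By (ii), $\ln(1/\delta_t)=O(\Lambda)$, and hence $n_t=O(\Lambda/\varepsilon)$, for all $t\le T+1$. For $t\le T$ we also have $2^k<4/\Delta$, so $M_t=O(\Lambda/\Delta)$. The test only needs to count mistakes as examples arrive, and HSelect holds at most $M_t$ examples. This proves (iv). Finally, the number of oracle calls is at most
$$\sum_{t\le T+1}n_t+\sum_{t\le T}\left\lceil\frac{6M_t}{\varepsilon}\right\rceil=O\left(\frac{\Lambda}{\varepsilon^2\Delta^2}\right),$$
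which proves (iii). $\square$

**Remark.** Theorem 4 contains all four assertions of [8, Theorem 4]. There, $\Delta$ is a lower bound on the pseudo gains $\Delta_{D_t}(h_t)$ of the selected hypotheses. Our $\Delta$ is at least as large, and all of our bounds decrease in $\Delta$. The bound on oracle calls in [8] has an additional factor $\log\frac1\delta+\log\frac1{\varepsilon\Delta}$, which event (c) shows to be unnecessary.

As for the proofs, the tail bound for the pseudo gain [8, Lemma 1] is replaced by the deterministic Lemma 3. No ratio of random variables is analyzed, so cells of small or zero probability need no separate treatment. The estimated coefficients need no separate argument either, since Lemma 4 bounds exactly the score that appears in Lemma 2. Also, one integration replaces the four cases of [8, Lemma 3]. We have not seen the technical report cited in [8], so this comparison is with the argument as laid out in the published paper.

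## 5 Summary and Future Work

We have proved the guarantees of GiniBoost in both frameworks from a least squares identity, a descent inequality and a comparison of two $2\times2$ tables. We kept the sample sizes of [8] and did not optimize constants. It would be interesting to know how closely a finite-sample argument of this kind can approach the smaller sample sizes suggested by the normal approximation in [8, Section 5].
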